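# Kernel estimation of multivariate diffusion processes without recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove asymptotic normality of studentized Nadaraya-Watson and local polynomial estimators of the drift vector and diffusion matrix of a multivariate diffusion without assuming recurrence. The coefficients must be time-homogeneous, regular and nondegenerate (elliptic, or of Hörmander type) near the point of estimation. Elsewhere they are locally Lipschitz with linear growth, and may vary with time and with the sample size. Let $N$ be the kernel-weighted count of observations, $h$ the bandwidth and $\Delta$ the sampling interval. If the local design is well conditioned and $N$ obeys a polynomial upper bound, it suffices that $N\Delta/(h^2+\Delta)\to\infty$ for the drift and that $N\to\infty$ for the diffusion matrix. We verify the design condition in the leading cases and determine when the discretization bias is negligible. For elliptic systems and polynomial time spans and bandwidths, we also obtain a limit law at the current state of the process.

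*Keywords:* Multivariate diffusion processes, Nonparametric estimation, Self-normalization, Markov bridges, Hörmander's condition.

## 1 Introduction

Kernel averages of increments, and of their outer products, are the usual nonparametric estimators of the coefficients of a discretely sampled diffusion. Their precision at a point depends on the number of observations nearby. This number is random, and it is generated by the same noise that causes the estimation error. Long-span limit theories control it by restricting the long-run behavior of the process.

The reference result for multivariate systems is due to Bandi and Moloche (2008, 2018), BM henceforth. Our comparisons refer to the 2008 version. Its Theorems 5 and 7 state mixed normal limits for the two Nadaraya-Watson estimators under Harris recurrence and the sampling condition
$$(\Delta\log(1/\Delta))^{1/2}\,\widehat L/h^d\to0, \tag{1}$$
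where $\widehat L$ is the estimated occupation density and $d$ is the dimension.

This paper shows that the limit law needs no model of the long-run behavior. We improve on the theory of BM in three respects.

First, we remove recurrence, the invariant measure and regular variation. Time-homogeneity and nondegeneracy are required only near the point of estimation. The remaining hypotheses concern observable features of the local design: its size and its conditioning. For the drift of a locally elliptic system, conditioning is automatic. The same is true of both Nadaraya-Watson estimators with a uniform kernel, whether the system is elliptic or hypoelliptic.

Second, we replace (1) by $\Delta^2\widehat Lh^d\to0$ for the drift and $\Delta\widehat Lh^d\to0$ for the diffusion matrix. These conditions are necessary unless an explicit bias coefficient vanishes. At the mean-square optimal drift bandwidth, we need $\Delta=o(h^2)$ where (1) needs $\Delta\log(1/\Delta)=o(h^{4d+8})$.

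Third, in the elliptic case and for polynomial spans and bandwidths, we obtain a limit law for the diffusion matrix at the random point $X_t$. This gives confidence regions for the current covariance matrix of a system that may be transient.

The kernels have compact support and the bandwidths are deterministic. We study weak convergence, not almost sure consistency.

The main difficulty is to separate the estimation error from its random normalization without regeneration times. We condition on a sparse, randomly placed subsample. The pieces of the path between these observations are then independent, and the subsample nearly determines the normalization. A smoothing estimate shows that it reveals almost nothing about the error. Conditioning a Markov additive functional on both ends of a block is an idea used by Peligrad (2020) for stationary chains. Here it is applied to a localized martingale whose variance has no deterministic equivalent in general.

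Scalar recurrent diffusions are treated by Bandi and Phillips (2003) and Aït-Sahalia and Park (2016), and null recurrent chains with regularly varying return times by Karlsen and Tjøstheim (2001). Löcherbach and Loukianova (2008) obtain convergence rates for the drift of continuously observed multivariate Harris recurrent diffusions. The closest recent work is McErlean and Wu (2026), who prove limit laws on manifolds under uniform ellipticity, Harris recurrence and regular variation. Without recurrence, Florens-Zmirou (1993) and Brugière (1993) give limit laws for the diffusion coefficient over a fixed span. Delattre and Gaïffas (2011) give deviation bounds for regression with martingale errors and no ergodicity assumption.

Section 2 defines the estimators and Section 3 states the assumptions. Section 4 contains the Gaussian approximation, and Section 5 applies it. Section 6 concludes. Proofs are in the Appendix. We write $\Rightarrow$ for weak convergence, $\overset p\to$ for convergence in probability, and a prime for transposition.

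## 2 Description of the model and estimators

Let $B$ be an $m$-dimensional Brownian motion, independent of $X_0$, and let $X$ be the $\mathbb R^d$-valued solution of
$$dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dB_t. \tag{2}$$
Write $a=\sigma\sigma'$, and let $(\mathcal F_t)$ be the filtration generated by $X_0$ and $B$. We observe $X_{i\Delta}$ for $0\le i\le n$, and set $T=n\Delta$ and $D_i=X_{(i+1)\Delta}-X_{i\Delta}$. Limits are taken along a sequence of experiments, indexed by $n$, in which
$$\delta:=h^2+\Delta\to0 .$$

Fix a degree $p\ge0$. Let $P(u)$ be the vector of monomials in $u\in\mathbb R^d$ of degree at most $p$, with first entry one. For a point $x$ and a kernel $K$, put $u_i=(X_{i\Delta}-x)/h$, $K_i=K(u_i)$ and $P_i=P(u_i)$. With sums over $0\le i<n$, define
$$N=\sum K_i,\qquad G=\sum K_iP_iP_i',\qquad \Omega=\sum K_i^2P_iP_i' .$$
Let $N_*$ be the smallest eigenvalue of $\Omega$. When $N_*>0$, set
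$$w_i=e_1'G^{-1}P_iK_i,\qquad s^2=\sum w_i^2,\qquad \bar m=\sum w_i(X_{i\Delta}-x),$$
where $e_1$ is the first coordinate vector. The estimators are
$$\widehat\mu(x)=\frac1\Delta\sum w_iD_i,\qquad \widehat a(x)=\frac1\Delta\sum w_iD_iD_i' .$$
For $p=0$ we have $w_i=K_i/N$, and these are the estimators of BM up to end terms. Their occupation density estimate is $\widehat L=N\Delta/h^d$. For $p\ge1$ we have $\bar m=0$.

## 3 Local nondegeneracy

**Assumption 1**

(a) *The coefficients are Borel, and locally Lipschitz in the state, locally uniformly in time. They and the law of $X_0$ may depend on $n$, but $|\mu(t,y)|+|\sigma(t,y)|\le\Lambda(1+|y|)$ for a fixed $\Lambda$.*

(b) *On a bounded open set $U$, the coefficients depend neither on $t$ nor on $n$, and one of the following holds.*

* **(E)** *$\mu$ and $\sigma$ are $C^2$, and $a$ is positive definite on $U$.*
* **(H)** *$\mu$ and $\sigma$ are $C^\infty$, and $a(y)\ne0$ for $y\in U$. Let $V_1,\dots,V_m$ be the columns of $\sigma$ and $V_0$ the Stratonovich drift. At each point of $U$, the fields $V_1,\dots,V_m$ and the iterated Lie brackets of $V_0,\dots,V_m$ span $\mathbb R^d$.*

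**Assumption 2** *$K$ is Borel and compactly supported, $0\le K\le1$, and $\int K=1$.*

Both assumptions are maintained throughout. The bound $K\le1$ can be arranged by rescaling $h$. Points of estimation lie in a fixed compact set $U_0\subset U$, and $\mathcal L$ denotes the generator of $X$ on $U$.

Outside $U$, the process may undergo structural breaks, approach a unit root as $n$ grows, or become transient. Condition (H) allows $a$ to be singular, as it is when the state includes time integrals of other components.

## 4 Preliminaries about localized innovations

Let $\xi_i=(B_{(i+1)\Delta}-B_{i\Delta})/\sqrt\Delta$. Put $\eta_i^{(1)}=\xi_i$, and let $\eta_i^{(2)}$ collect the variables $((\xi_i^j)^2-1)/\sqrt2$ and $\xi_i^j\xi_i^l$, $j<l$. Both vectors are centered and have identity covariance. The index $q=1$ corresponds to the drift, and $q=2$ to the diffusion matrix. Define
$$S=\sum K_iP_i\,\eta_i^{(q)\prime},\qquad \rho_1=\delta/\Delta,\qquad\rho_2=1 .$$
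The pair $H=(G,\Omega)$ lies in the convex cone
$$\mathcal C=\{(g,\omega):0\preceq\omega\preceq g,\ \|g\|\le C_0g_{11}\},\qquad C_0=\max_{\operatorname{supp}K}|P|^2 .$$

We allow a random point of estimation. Fix a sampling time $i_0\Delta$ and a finite set $\Theta\subset U_0$, and let $\widehat x\in\Theta$ be a function of $X_{i_0\Delta}$. In this section all statistics are evaluated at $\widehat x$. A deterministic point corresponds to $|\Theta|=1$.

**Theorem 1 (Mixed normal approximation)** *Fix $q$ and $A\ge1$. Suppose that $1\le\lambda\le(\rho_q\Delta)^{-A}$ and $|\Theta|\le\lambda^A$, and put $M=\lambda\rho_q$. Let $F(z,\mathsf h,y)$, with $\mathsf h=(g,\omega)\in\mathcal C$, be a Borel function with these properties:*

* *it vanishes when $g_{11}\ge4$;*
* *it and its $z$-derivatives up to order three are bounded by one;*
* *it is Lipschitz in $\mathsf h$ with constant $1+|z|$.*

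*Let $Z$ be a matrix of independent standard normal variables, independent of $X$. Then, for $\delta\le\delta_0$,*
$$\left|\mathbf E F\Big(\frac S{\sqrt M},\frac HM,X_{i_0\Delta}\Big)-\mathbf EF\Big(\frac{\Omega^{1/2}Z}{\sqrt M},\frac HM,X_{i_0\Delta}\Big)\right|\le C\lambda^{-c}. \tag{3}$$
*The positive constants $C,c,\delta_0$ depend only on $A,p,K,\Lambda,U_0$ and the coefficients on $U$.*

**Remark 1** The bound is uniform in the span, the initial law and the dynamics outside $U$. It is also summable over dyadic values of $\lambda$. Hence $N$ may be spread over many orders of magnitude, and the next theorem needs no deterministic normalization.

**Theorem 2 (Self-normalization)** *Let $\mathcal A_n$ be events determined by $X_{i_0\Delta}$, with $\liminf\mathbf P(\mathcal A_n)>0$. Suppose that $\lambda_n\to\infty$, that $|\Theta|\le\lambda_n^A$, and that*
$$\lambda_n\le N/\rho_q\le\delta^{-A},\qquad N\le(\log\lambda_n)^2N_* \tag{4}$$
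*with conditional probability tending to one given $\mathcal A_n$. Then, conditionally on $\mathcal A_n$,*
$$\zeta:=s^{-1}\sum w_i\eta_i^{(q)}\Rightarrow\mathbf N(0,I),$$
*and $\zeta$ is asymptotically independent of $X_{i_0\Delta}$.*

## 5 Asymptotics

Until Theorem 6, the point $x\in U_0$ is fixed. We call the design *well conditioned* if
$$N=O_p(N_*). \tag{5}$$
We call it *equidistributed* if $N^{-1}\sum f(u_i)\overset p\to\int f$ for every bounded, compactly supported Borel function $f$. Put $\kappa=\int uu'K(u)\,du$.

**Theorem 3 (The local design)**

(i) *Condition (5) holds if $p=0$ and $K$ is bounded away from zero on $\{K>0\}$. It holds for every $p$ and $K$ if the design is equidistributed.*

(ii) *Under (E), if $N\Delta/\delta\overset p\to\infty$, the design is equidistributed. If also $p=0$ and $K$ is even, then $\bar m=O_p(h^2+1/(N\Delta))$.*

(iii) *Under (E) or (H), suppose that the model does not depend on $t$ or $n$ and is Harris recurrent. Suppose that its invariant measure has a $C^1$ density $\widetilde\phi$ on $U$, with $\widetilde\phi(x)>0$. If $N\Delta\overset p\to\infty$, the design is equidistributed. If also $p=0$ and $K$ is even, then*
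$$\bar m=h^2\kappa\,\nabla\widetilde\phi(x)/\widetilde\phi(x)+o_p\big(h^2+(N\Delta)^{-1/2}\big). \tag{6}$$

For a $C^2$ function $g$, define entrywise
$$\Gamma^g=\sum_j\bar m_j\,\partial_jg(x)+\frac{h^2}2\sum_{j,l}\kappa_{jl}\,\partial_j\partial_lg(x).$$

### 5.1 Estimating the drift vector

**Theorem 4 (The asymptotic distribution of the drift estimator)** *Suppose that (5) holds and that, for some $A$,*
$$N\Delta/\delta\overset p\to\infty,\qquad\mathbf P(N\Delta\le\delta^{-A})\to1. \tag{7}$$
*Under (E), condition (5) may be omitted.*

(i) *There are random vectors $Z_n\Rightarrow\mathbf N(0,a(x))$ such that*
$$\widehat\mu(x)-\sum w_i\mu(X_{i\Delta})=\frac s{\sqrt\Delta}Z_n+\Delta\Big(\tfrac12\mathcal L\mu(x)+o_p(1)\Big).$$

(ii) *Suppose also that the design is equidistributed, as it is under (E), that $p\le1$, that $K$ is even, and that $\widehat Lh^{d+4}=O_p(1)$. If $\Delta^2\widehat Lh^d\overset p\to0$, then*
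$$\sqrt{\widehat Lh^d}\,\big(\widehat\mu(x)-\mu(x)-\Gamma^\mu\big)\Rightarrow\mathbf N\Big(0,\,a(x)\!\int K^2\Big). \tag{8}$$
*Conversely, if $\mathcal L\mu(x)\neq0$, then (8) implies $\Delta^2\widehat Lh^d\overset p\to0$.*

**Remark 2 (The recurrent case)** The upper bound in (7) follows from the two bias conditions in (ii). In the setting of Theorem 3(iii), with $p=0$ and a product kernel, inserting (6) into (8) gives the bias and variance in Theorem 5 of BM. Their bandwidth conditions imply ours. Thus, under the present assumptions, their conclusion holds with (1) replaced by $\Delta^2\widehat Lh^d\to0$, and without regular variation.

**Remark 3 (The nonrecurrent case)** Under (E), let $K$ be even and $p\le1$. Suppose that, in probability,
$$\widehat Lh^d\to\infty,\qquad \widehat Lh^{d+4}\to0,\qquad\Delta^2\widehat Lh^d\to0 .$$
By Theorem 3(ii), (8) then holds with no bias term, although there may be no invariant measure. For example, the process may revert to its mean during part of the sample and diverge afterwards. Consistency still comes from a long time spent near $x$, but it does not matter how that time was accumulated.

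**Remark 4 (The lower bound in (7) is sharp)** It is not enough that $N\to\infty$ and that $N\Delta/\delta$ stay away from zero. Let $X$ be a scalar Brownian motion started at $-h/2$. Take $x=0$, $p=0$, $K=\mathbf 1_{[-1/2,1/2]}$, $T\sim\varepsilon h^2$ and $\Delta=o(h^2)$. For a Brownian motion $W$,
$$\frac{N\Delta}\delta\Rightarrow\int_0^\varepsilon\mathbf 1_{[0,1]}(W_t)\,dt>0,\qquad \frac1h\sum K_iD_i\Rightarrow\int_0^\varepsilon\mathbf 1_{[0,1]}(W_t)\,dW_t .$$
Unless $W$ reaches one, Tanaka's formula identifies the last integral as $W_\varepsilon^+-\ell_\varepsilon/2$, where $\ell$ is the local time at zero. By scaling,
$$\limsup\mathbf P(\widehat\mu(0)\ge0)\le\mathbf P(W_1\ge\ell_1/2)+\mathbf P\Big(\max_{t\le\varepsilon}W_t\ge1\Big).$$
The right side is below $1/2$ for small $\varepsilon$, so the studentized estimator is not asymptotically standard normal.

### 5.2 Estimating the diffusion matrix

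Let $\Xi(a)$ be the matrix, indexed by pairs of entries of $\operatorname{vech}a$, with elements $a_{jl}a_{kr}+a_{jr}a_{kl}$. With $J$ the Jacobian of $\mu$, put
$$b=\mu\mu'+\tfrac12(\mathcal La+Ja+aJ').$$

**Theorem 5 (The asymptotic distribution of the diffusion estimator)** *Suppose that (5) holds, that $N\overset p\to\infty$, and that $\mathbf P(N\le\delta^{-A})\to1$ for some $A$.*

(i) *There are symmetric random matrices $Z_n$ with $\operatorname{vech}Z_n\Rightarrow\mathbf N(0,\Xi(a(x)))$ such that*
$$\widehat a(x)-\sum w_ia(X_{i\Delta})=sZ_n+\Delta\big(b(x)+o_p(1)\big).$$

(ii) *Suppose also that the design is equidistributed, that $p\le1$, that $K$ is even, and that $Nh^4=O_p(1)$. If $\Delta\widehat Lh^d\overset p\to0$, then*
$$\sqrt{\widehat Lh^d/\Delta}\ \operatorname{vech}\big(\widehat a(x)-a(x)-\Gamma^a\big)\Rightarrow\mathbf N\Big(0,\,\Xi(a(x))\!\int K^2\Big). \tag{9}$$
*Conversely, if $b(x)\ne0$, then (9) implies $\Delta\widehat Lh^d\overset p\to0$.*

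**Remark 5 (High dimensions)** Theorem 7 of BM assumes (1), $\widehat L\to\infty$ and $h^{d+4}\widehat L/\Delta=O(1)$. Together these force $\widehat L^3h^{4-d}\to0$, which is impossible for $d\ge4$. Our rate conditions are compatible in every dimension: take $\widehat L\asymp h^{-d-1}$ and $\Delta=h^3$.

**Remark 6 (The design bias)** For $p=0$, the centering in (9) retains the observable vector $\bar m$. We do not replace it by (6), whose remainder is too large at this rate. The term is absent for $p=1$.

A transient process need not come near a prescribed point. The next result estimates $a$ where the process actually is, for instance at $X_T$.

**Theorem 6 (The current state)** *Assume (E), and let $a$ be $C^{p+1}$ on $U$. Let $K$ be Lipschitz with $K(0)>0$. Suppose that, for some $A,\gamma>0$,*
$$1\le T\le\Delta^{-A},\qquad\Delta^{1/2-\gamma}\le h\le\Delta^\gamma .$$
*Let $t=t_n$ be a sampling time with $\liminf\mathbf P(X_t\in U_0)>0$. Evaluate all statistics at $x=X_t$, and condition on $X_t\in U_0$. Then $s=O_p(\sqrt\Delta/h)$. If*
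$$N(h^{2p+2}+\Delta^2)\log(1/\Delta)\overset p\to0, \tag{10}$$
*then*
$$s^{-1}\,\Xi(\widehat a(X_t))^{-1/2}\operatorname{vech}\big(\widehat a(X_t)-a(X_t)\big)\Rightarrow\mathbf N(0,I).$$
*If $d\ge3$ and $T$ is bounded, (10) holds whenever $h^{2p+4}\log(1/\Delta)=o(\Delta)$.*

**Remark 7** For $T=1$, $p=1$ and any $d\ge3$, this gives confidence regions of diameter $O_p(n^{-1/3}(\log n)^{1/3})$. The exponent is free of $d$ because the path is two-dimensional. Bickel and Li (2007) describe the analogous effect for independent data on a manifold.

## 6 Conclusion

For locally nondegenerate diffusions, the normality of studentized kernel estimators follows from the Markov property and local smoothing. Recurrence is one way of producing a large local sample, but the limit law does not otherwise depend on it. Data-driven bandwidths remain to be treated. So does condition (5) for general kernels in hypoelliptic systems outside the setting of Theorem 3(iii).

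## 7 Appendix

Choose compact sets $U_0\subset U_1\subset U_2\subset U$, each in the interior of the next. For small $\delta$, $K_i>0$ implies $X_{i\Delta}\in U_1$. If the process starts from $y\in U_2$ at any time, Assumption 1 gives, for $t\le1$, $r\ge2$ and all $(v,z)$,
$$\mathbf E\sup_{v\le t}|X_v-y|^r\le C_rt^{r/2},\qquad|\mu(v,z)-\mu(y)|+|\sigma(v,z)-\sigma(y)|\le C|z-y| . \tag{11}$$
We also use Rosenthal's inequality (Burkholder, 1973). For martingale differences $d_j$, with $\mathbf E_j$ denoting expectation given the past,
$$\mathbf E\Big|\sum d_j\Big|^r\le C_r\,\mathbf E\Big[\Big(\sum\mathbf E_j|d_j|^2\Big)^{r/2}+\sum\mathbf E_j|d_j|^r\Big],\qquad r\ge2. \tag{12}$$

**Lemma 1** *Let $g$ be Borel with $|g|\le1$. If $1\le\ell\le1/\Delta$ and $i'\ge i+\ell$, then, on $\{X_{i\Delta}\in U_1\}$,*
$$\big|\mathbf E[\eta_i^{(q)}g(X_{i'\Delta})\mid\mathcal F_{i\Delta}]\big|\le C\ell^{-q/2}.$$

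**Proof** Shift time so that $i=0$, and write $y=X_0$ and $\eta=\eta_0^{(q)}$. We may assume that $\ell$ is large.

*Case (E).* Let $R=\min(r_0,\sqrt{\ell\Delta})$, where $r_0$ is the distance from $U_1$ to the complement of $U_2$. Then $\Delta/R^2\le C/\ell$. Let $\tau$ be the minimum of $R^2$ and the exit time from the ball $B(y,R)$. By the strong Markov property, $\mathbf E[g(X_{i'\Delta})\mid\mathcal F_\tau]=\psi(\tau,X_\tau)$ with $|\psi|\le1$.

Let $\mathcal B$ be the event that the path stays in $B(y,R/2)$ until time $\Delta$. By (11), $\mathbf P(\mathcal B^c)\le C\ell^{-4}$. It therefore suffices to bound $\mathbf E[\eta\mathbf 1_{\mathcal B}\psi(\tau,X_\tau)]$, and by approximation in $L^2$ we may take $\psi$ continuous.

Let $v$ solve $\partial_tv+\mathcal Lv=0$ in the cylinder $\{t<R^2\}\times B(y,R)$, with terminal and lateral data $\psi$. Existence and the interior Schauder estimates (Friedman, 1964, Chapter 3) give
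$$R|\nabla v|+R^2|\nabla^2v|+R^2|\partial_tv|\le C\quad\text{on }[0,R^2/2]\times B(y,R/2).$$
The expectation to be bounded equals $\mathbf E[\eta\mathbf 1_{\mathcal B}v(\Delta,X_\Delta)]$. On $\mathcal B$, Taylor's formula and (11) give
$$v(\Delta,X_\Delta)=v(0,y)+\sqrt\Delta\,\nabla v(0,y)'\sigma(y)\xi_0+O_{L^2}(1/\ell).$$
The linear term is $O_{L^2}(\ell^{-1/2})$ and is orthogonal to $\eta^{(2)}_0$. Removing $\mathbf 1_{\mathcal B}$ costs $O(\ell^{-2})$, and the claim follows.

*Case (H).* Take smooth cutoffs supported in $U$, with $\chi_1=1$ near $U_2$ and $\chi_2=1$ near $\operatorname{supp}\chi_1$. Let $\widetilde X$ have Stratonovich drift $\chi_2V_0$ and diffusion fields $\chi_2V_j$, driven by $B$. Add the diffusion fields $(1-\chi_1)e_l$, $l\le d$, driven by independent Brownian motions.

The new fields, again denoted $V_j$, are bounded with all their derivatives and satisfy Hörmander's condition uniformly. Started from the same point, $X$ and $\widetilde X$ agree until they leave a fixed neighborhood of $U_2$. Let $\mathcal P_t$ and $\widetilde{\mathcal L}$ be the semigroup and generator of $\widetilde X$.

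Give weight one to each diffusion field and weight three to each $[V_0,V_j]$. Let $\mathcal V$ be a product of such fields, of total weight $k$. The Kusuoka-Stroock integration by parts formula states that, for smooth bounded $f$ with bounded derivatives and $t\le1$,
$$\mathcal V\mathcal P_tf(z)=t^{-k/2}\,\mathbf E_z[\Phi_{t,z}f(\widetilde X_t)],$$
where $\Phi_{t,z}$ is uniformly bounded in $L^2$ (Kusuoka and Stroock, 1987; Kusuoka, 2003; see Crisan and Delarue, 2012, Section 2). Hence $|\mathcal V\mathcal P_tf|\le Ct^{-k/2}(\mathcal P_tf^2)^{1/2}$.

Put $v(r,\cdot)=\mathcal P_{t-r}f$, where $t=l\Delta\le1$ and $l\ge2$. Itô's formula gives
$$v(\Delta,\widetilde X_\Delta)=v(0,y)+\sum_j\int_0^\Delta V_jv\,dB^j,\qquad d(V_jv)=[\widetilde{\mathcal L},V_j]v\,dr+\sum_kV_kV_jv\,dB^k .$$
The commutator is a sum of products of weight three. Thus $v(\Delta,\widetilde X_\Delta)$ is the sum of a constant, a term linear in the Brownian increments, and a remainder. The last two have $L^2$ norms at most $Cl^{-1/2}\|f(\widetilde X_t)\|_2$ and $Cl^{-1}\|f(\widetilde X_t)\|_2$. It follows that
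$$|\mathbf E[\eta f(\widetilde X_{l\Delta})]|\le Cl^{-q/2}\|f(\widetilde X_{l\Delta})\|_2 . \tag{13}$$
This is trivial for $l=1$, and it extends to bounded Borel $f$ by density.

To return to $X$, let $2^{j_*}\le\ell<2^{j_*+1}$. For $j\le j_*$, define
$$t_j=2^j\Delta,\qquad g_j(z)=\mathbf E[g(X_{i'\Delta})\mid X_{t_j}=z],\qquad I_j=\mathbf E[\eta g_j(\widetilde X_{t_j})].$$
By (11) and the agreement of the two processes, $\mathbf E[\eta g(X_{i'\Delta})]=I_0+O(\Delta^2)$. For the same reason, $f_j=\mathcal P_{t_j}g_{j+1}-g_j$ is $O(t_j^2)$ on $U_2$. Since $|f_j|\le2$ everywhere, $\|f_j(\widetilde X_{t_j})\|_2\le Ct_j^2$. Now (13) gives
$$|I_{j+1}-I_j|\le C2^{-jq/2}t_j^2,\qquad|I_{j_*}|\le C\ell^{-q/2}.$$
Summing over $j$ completes the proof. ∎

**Lemma 2** *If $x\in U_0$ and $\rho_1\le k\le1/\Delta$, then, on $\{K_i>0\}$,*
$$\sum_{j=0}^{k-1}\mathbf E[K_{i+j}\mid\mathcal F_{i\Delta}]\le C\sqrt{k\rho_1}.$$

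**Proof** Choose a unit vector $e$ with $e'ae\ge c$ on a ball of fixed radius about $x$. Let $\chi\ge0$ be a smooth cutoff supported in that ball and equal to one on the ball of half the radius. For each fixed $R$ and small $\delta$, the function $\psi(z)=\chi(z)(\delta+(e'(z-x))^2)^{1/2}$ satisfies
$$\mathcal L\psi(z)\ge c_R\,\delta^{-1/2}\mathbf 1\{|z-x|\le R\sqrt\delta\}-C .$$
By (11), the expectation of $\psi$ after a time $k\Delta\ge\delta$ is at most $C\sqrt{k\Delta}$. Itô's formula therefore bounds the expected time spent in $B(x,R\sqrt\delta)$ during this period by $C\sqrt{\delta k\Delta}$. For $R$ large, each observation with positive kernel weight is followed, with probability at least $1/2$, by a full sampling interval in that ball. Dividing by $\Delta$ gives the result. ∎

**Proof of Theorem 1** Write $\rho=\rho_q$ and $L=\lambda^{1/(2A)}$. We may assume that $L$ is large. Set $k=\lceil\rho L\rceil$ and $\ell=\lceil\rho L^{3/4}\rceil$. Then
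$$k\Delta\le1,\qquad k/M\le2/L,\qquad\ell/k\le2L^{-1/4}.$$

*Step 1: cutting the sample.* Let $\upsilon$ be uniform on $\{0,\dots,k-1\}$ and independent of everything else. The cut points $n_0<n_1<\cdots$ are $0$, $i_0$, $n$, and the indices in $[0,n]$ congruent to $\upsilon$ modulo $k$. Block $j$ consists of the indices $n_{j-1}\le i<n_j$.

Call an index of block $j$ *late* if $n_j-i\le\ell$, and let $N^{\rm late}$ be the sum of $K_i$ over late indices. Apart from at most $2\ell$ indices before $i_0$ and $n$, each index is late with probability at most $\ell/k$. Since $\widehat x$ does not depend on $\upsilon$, Markov's inequality gives, at $\widehat x$,
$$\mathbf P(N\le8M,\ N^{\rm late}>L^{-1/8}M)\le CL^{-1/8}. \tag{14}$$

Let $\mathcal G$ be generated by $\upsilon$ and the observations at the cut points. A bar denotes conditional expectation given $\mathcal G$. By the Markov property, the blocks $(X_{i\Delta},\xi_i)_{n_{j-1}\le i<n_j}$ are independent given $\mathcal G$. The conditional law of each depends only on its two endpoints.

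In the next two steps we fix $\upsilon$ and $x\in\Theta$, and $\mathbf E_j$ denotes expectation given $\mathcal F_{n_{j-1}\Delta}$. If $\vartheta_j$ is a function of block $j$, then $\bar\vartheta_j$ is $\mathcal F_{n_j\Delta}$-measurable and $\mathbf E_j\bar\vartheta_j=\mathbf E_j\vartheta_j$.

*Step 2: one block.* Let $\nu_j$ be the sum of $K_i$ over block $j$. Put $\pi_j=\mathbf E_j\nu_j\le k$ and $\Pi=\sum\pi_j$. Let $Y_j$ and $\Omega_j^\circ$ be the contributions to $\operatorname{vec}S$ and $\Omega$ of the indices of block $j$ that are not late. Then $\mathbf E_jY_j=0$ and $\mathbf E_jY_jY_j'=I\otimes\mathbf E_j\Omega_j^\circ$. By (12),
$$\mathbf E_j|Y_j|^r\le C_r\mathbf E_j(\nu_j^{r/2}+\nu_j)\le C_rk^{r/2-1}\pi_j,\qquad r\ge2. \tag{15}$$
Expanding $\nu_j^2$ gives $\mathbf E_j\nu_j^2\le C\nu^*\pi_j$. Here $\nu^*=\sqrt{k\rho}$ if $q=1$, by Lemma 2, and $\nu^*=k$ if $q=2$. Hence $\mathbf E_j|\bar Y_j|^4\le C\nu^*\pi_j$.

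Given $X_{n_{j-1}\Delta}$, the sign of a coordinate of $\bar Y_j$ is a function of $X_{n_j\Delta}$. Apply Lemma 1, with this function as $g$, to each summand of $Y_j$. This gives $\mathbf E_j|\bar Y_j|\le C\ell^{-q/2}\pi_j$. By Hölder's inequality,
$$\mathbf E_j|\bar Y_j|^2\le(\mathbf E_j|\bar Y_j|)^{2/3}(\mathbf E_j|\bar Y_j|^4)^{1/3}\le C(\nu^*\ell^{-q})^{1/3}\pi_j\le CL^{-1/12}\pi_j . \tag{16}$$

*Step 3: summing over blocks.* A star on a sum restricts it to those $j$ with $\pi_1+\dots+\pi_j\le7M$. This restriction is predictable. Suppose that $\vartheta_j$ is $\mathcal F_{n_j\Delta}$-measurable and that $\mathbf E_j|\vartheta_j|^r\le C_rk^{r-1}\pi_j$ for every $r\ge2$. Then (12) yields
$$\mathbf P\Big(\Big|\sum\nolimits^*(\vartheta_j-\mathbf E_j\vartheta_j)\Big|>L^{-1/4}M\Big)\le C_rL^{-r/4}. \tag{17}$$
By (15) and Jensen's inequality, (17) applies to:

* $\nu_j$, $\Omega_j^\circ$, and the contribution of block $j$ to $H$;
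* $Y_jY_j'$ and $k^{-1/2}|Y_j|^3$;
* the barred versions of all these variables, and $\bar Y_j\bar Y_j'$.

Next, (12), (15) and (16) give, for $r\ge3$,
$$\mathbf P\Big(\Big|\sum\nolimits^*\bar Y_j\Big|>L^{-1/48}\sqrt M\Big)\le C_rL^{-r/48}.$$
The same bound holds, by (12), for the late part of $S$, stopped before its accumulated kernel weight exceeds $L^{-1/8}M$.

Since $|\Theta|\le L^{2A^2}$, we can choose $r$ so large that all these bounds hold simultaneously for $x\in\Theta$, outside an event of probability $C/L$. Remove also the event in (14), and call what remains $\mathcal E$. Then $\mathbf P(\mathcal E^c)\le CL^{-1/8}$.

From now on we evaluate at $\widehat x$, which is $\mathcal G$-measurable. Put
$$\widetilde S=\sum(Y_j-\bar Y_j),\qquad\Sigma=\operatorname{Cov}(\widetilde S\mid\mathcal G)=\sum\big(\overline{Y_jY_j'}-\bar Y_j\bar Y_j'\big).$$
On $\mathcal E\cap\{\Pi>7M\}$ we have $\sum^*\pi_j\ge6M$, so both $N$ and $\bar N$ exceed $4M$. On $\mathcal E\cap\{\Pi\le7M\}$ we have $N\le8M$, and the preceding bounds give
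$$\begin{aligned}|H-\bar H|&\le CL^{-1/4}M,&|\operatorname{vec}S-\widetilde S|&\le CL^{-1/48}\sqrt M,\\|\Sigma-I\otimes\Omega|&\le CL^{-1/12}M,&\sum\overline{|Y_j|^3}&\le C\sqrt k\,M .\end{aligned} \tag{18}$$

*Step 4: conditional normality.* Define the $\mathcal G$-measurable event
$$\mathcal E'=\Big\{\operatorname{tr}\Sigma\le C'M,\ \sum\overline{|Y_j|^3}\le C'\sqrt k\,M\Big\},$$
with $C'$ so large that $\mathcal E'$ contains $\mathcal E\cap\{\Pi\le7M\}$. Note that $\mathbf E[\mathbf 1_{\mathcal E'}|\widetilde S|]\le C\sqrt M$. We use (18), the properties of $F$, and the inequality $\|Q_1^{1/2}-Q_2^{1/2}\|\le\|Q_1-Q_2\|^{1/2}$ for nonnegative matrices. They show that the two expectations in (3) are within $CL^{-1/48}$ of
$$\mathbf E\Big[\mathbf 1_{\mathcal E'}F\Big(\frac{\widetilde S}{\sqrt M},\frac{\bar H}M,X_{i_0\Delta}\Big)\Big]\quad\text{and}\quad\mathbf E\Big[\mathbf 1_{\mathcal E'}F\Big(\frac{\Sigma^{1/2}\operatorname{vec}Z}{\sqrt M},\frac{\bar H}M,X_{i_0\Delta}\Big)\Big],$$
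respectively.

Given $\mathcal G$, the last two arguments of $F$ are constant, and $\widetilde S$ is a sum of independent centered vectors. Replace these vectors one at a time by normal vectors with the same covariances. A third-order Taylor expansion bounds the total change on $\mathcal E'$ by
$$CM^{-3/2}\sum\overline{|Y_j|^3}\le CL^{-1/2}.$$
This proves (3) with $c=1/(96A)$. ∎

**Proof of Theorem 2** Let $f$ be bounded with three bounded derivatives, and let $\Phi f$ be its standard normal expectation. Let $|\varphi|\le1$ be a Borel function of $X_{i_0\Delta}$ that vanishes off $\mathcal A_n$.

Choose a Lipschitz function $\chi\ge0$ supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}v)=1$ for $v>0$. Choose a Lipschitz function $\psi$ that equals zero on $[0,1/4]$ and one on $[1/2,\infty)$. Put $\varepsilon=(\log\lambda_n)^{-2}$ and
$$F=\left[f\!\left(\frac{z'g^{-1}e_1}{(e_1'g^{-1}\omega g^{-1}e_1)^{1/2}}\right)-\Phi f\right]\chi(g_{11})\,\psi\!\left(\frac{\lambda_{\min}(\omega)}\varepsilon\right)\varphi(y).$$
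After division by $C\varepsilon^{-C}$, this function is admissible in Theorem 1. For every $M$, the argument of $f$ equals $\zeta$ in the first expectation in (3). In the second it is standard normal given $X$, so that expectation vanishes.

Apply Theorem 1, with $2A$ in place of $A$, to each $\lambda=2^j\in[\lambda_n/2,\,2\delta^{-A}]$, and add the results. On the event (4), the cutoffs sum to one. Therefore
$$\big|\mathbf E[(f(\zeta)-\Phi f)\varphi]\big|\le C\varepsilon^{-C}\lambda_n^{-c}+o(1)\to0 ,$$
which gives both assertions. ∎

**Proof of Theorem 3** In part (i), the first claim follows from $\sum K_i^2\ge cN$. For the second, equidistribution gives $\Omega/N\overset p\to\int K^2PP'$, which is positive definite.

Parts (ii) and (iii) use the following inequality. Let $f_i=f(u_i)$ with $|f|\le1$. In this proof, a bar on the $i$-th term denotes expectation given $\mathcal F_{i\Delta-\tau}$, where $0<\tau\le\ell\Delta$ and $i\ge\ell$. For $0<\theta\le1$ and $y>0$,
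$$\Big|\sum(f_i-\bar f_i)\Big|\le\theta\sum\overline{|f_i|}+\frac{\ell y}\theta\quad\text{with probability at least }1-2e^{-y}. \tag{19}$$
Indeed, $\overline{e^{\pm\theta f_i}}\le\exp(\pm\theta\bar f_i+\theta^2\overline{|f_i|})$, which gives an exponential supermartingale along each residue class modulo $\ell$. Jensen's inequality over the classes and Markov's inequality yield (19). The same argument allows the bars to be averaged over $\tau$.

*Part (ii).* Given $\mathcal F_v$, the law of $X_{v+t}$ has a density $\mathfrak p_t$ on $U$. This density is a weak solution of the forward equation, which is uniformly parabolic on compact subsets of $U$ and has Lipschitz coefficients in divergence form (Bogachev et al., 2015, Chapter 6). The parabolic Harnack inequality (Aronson and Serrin, 1967) and the interior gradient estimate (Lieberman, 1996, Chapter IV) give, for $x\in U_1$ and $t\le t_0$,
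$$\sup_{B(x,\sqrt t)}\big(\mathfrak p_t+\sqrt t\,|\nabla\mathfrak p_t|\big)\le C\inf_{B(x,\sqrt t)}\mathfrak p_{2t}. \tag{20}$$
In particular, by the Markov property, $\mathfrak p_t\le C(t\wedge1)^{-d/2}$ on $U_1$ for all $t>0$.

Let $f$ be bounded and compactly supported, with $\int f=0$. Let $C_1h\le\theta\le\theta_0$, where $C_1$ is large and $\theta_0$ is small. Put $\ell=\lceil h^2/(\theta^2\Delta)\rceil$, $\tau=\ell\Delta$, and $\widetilde K_i=\mathbf E[K_{i+\ell}\mid\mathcal F_{(i-\ell)\Delta}]$. Since $h\le\theta\sqrt\tau$, (20) gives
$$|\bar f_i|\le C\theta\widetilde K_i,\qquad\overline{|f_i|}\le C\widetilde K_i .$$
Inequality (19), applied to $K$ with lag $2\ell$ and parameter $1/2$, gives $\sum\widetilde K_i\le2N+C\ell y$ for $y\ge1$. Applying it also to $f$, we obtain, with probability at least $1-4e^{-y}$,
$$\Big|\sum_{i<n}f_i\Big|\le C\theta N+\frac{Cy}\theta\Big(1+\frac{h^2}{\theta^2\Delta}\Big). \tag{21}$$
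The constants are uniform in $x\in U_0$.

If $N/\rho_1\overset p\to\infty$, a small fixed $\theta$ shows that $\sum f_i=o_p(N)$. Replacing a general $f$ by $f-K\int f$ proves equidistribution. Taking $f(u)=u_jK(u)$ and $\theta=C_1h$ gives the bound on $\bar m$.

*Part (iii).* Let $\mathfrak p_t(y,z)$ be the transition density for $z\in U$. For $t\in[1,2]$ and $z$ near $x$, both $\mathfrak p$ and $\nabla_z\mathfrak p$ have Hölder norm in $(t,z)$ at most
$$\Psi(y)=C\int_{1/2}^3\mathbf P_y(X_t\in U_2)\,dt .$$
Under (E), this follows from the Harnack inequality and the interior $C^{1+\alpha}$ estimate in the references above. Under (H), the forward operator is hypoelliptic (Hörmander, 1967). The closed graph theorem then bounds the interior derivatives of its solutions by their $L^1$ norm.

The function $\Psi$ is bounded and integrable for the invariant measure $\phi$. Hence $\int\phi(dy)\mathfrak p_1(y,z)=\widetilde\phi(z)$ may be differentiated in $z$.

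Use (19) with $\ell=\lceil1/\Delta\rceil+1$, averaging over $\tau\in(1,1+\Delta]$. Then
$$\sum\bar f_i=\frac{h^d}\Delta\int_I\int f(u)\,\mathfrak p_{\tau(v)}(X_v,x+hu)\,du\,dv ,$$
where $|\tau(v)-1|\le\Delta$ and $I$ is $[0,T]$ with end pieces of bounded length removed. Put $N^\circ=h^d\Delta^{-1}\int_I\mathfrak p_1(X_v,x)\,dv$.

Since $T\ge N\Delta\to\infty$, the quotient limit theorem applies: ratios of integrable additive functionals converge almost surely to the ratios of their $\phi$-integrals (BM, Theorem 1). It gives
$$\sum\bar f_i=N^\circ\Big(\int f+o_p(1)\Big),\qquad\sum\overline{|f_i|}=O_p(N^\circ).$$
If $\int f=0$, expansion in $hu$ gives the sharper statement
$$\sum\bar f_i=N^\circ h\Big(\int f(u)u'\,du\ \frac{\nabla\widetilde\phi(x)}{\widetilde\phi(x)}+o_p(1)\Big).$$
By (19), $\sum_{i<n}f_i$ differs from $\sum\bar f_i$ by $\theta\,O_p(N^\circ)+O_p(1/(\theta\Delta))$.

Taking $f=K$ and a small fixed $\theta$ shows that $N/N^\circ\overset p\to1$. A general $f$ then gives equidistribution. Finally, $f(u)=u_jK(u)$ and $\theta=\varepsilon h$, with $\varepsilon$ arbitrarily small, give (6). ∎

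**Proof of Theorems 4 and 5** On $\{K_i>0\}$, Taylor's formula and (11) give, uniformly in $i$,
$$\begin{aligned}D_i/\Delta&=\mu(X_{i\Delta})+\Delta\big(\tfrac12\mathcal L\mu(x)+o(1)\big)+\Delta^{-1/2}\big(\sigma(x)\xi_i+\epsilon_i\big),\\ D_iD_i'/\Delta&=a(X_{i\Delta})+\Delta\big(b(x)+o(1)\big)+\sigma(x)(\xi_i\xi_i'-I)\sigma(x)'+\epsilon_i .\end{aligned} \tag{22}$$
In each line the first two terms form the conditional mean, and
$$\mathbf E[\epsilon_i\mid\mathcal F_{i\Delta}]=0,\qquad\mathbf E[|\epsilon_i|^r\mid\mathcal F_{i\Delta}]\le C_r\delta^{r/2}.$$
The conditional means are obtained from $\mathbf E_y\mu(X_v)=\mu(y)+v\mathcal L\mu(y)+o(v)$ and
$$\mathbf E_y\big[(X_v-y)\mu(X_v)'+\mu(X_v)(X_v-y)'+a(X_v)\big]=a(y)+2vb(y)+o(v),$$
by integration over $v\in[0,\Delta]$.

Let $\mathcal R=\sum K_iP_i(\operatorname{vec}\epsilon_i)'$. Stop this sum before $\sum K_i$ exceeds $M\ge1$, and apply (12). This gives
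$$\mathbf P\big(|\mathcal R|>\delta^{1/4}\sqrt M,\ N\le M\big)\le C_r\delta^{r/4}. \tag{23}$$
Only $O(\log(1/\delta))$ dyadic values of $M/\rho_q$ are relevant. Hence $|\mathcal R|\le2\delta^{1/4}\sqrt N$ with probability tending to one.

Since $G\succeq\Omega$ and $s\ge N_*^{1/2}|G^{-1}e_1|$, we also have
$$s^2\le\frac1{N_*},\qquad\frac{\sum|w_i|}s\le\frac{CN}{\sqrt{N_*}},\qquad\frac{|\sum w_i\epsilon_i|}s\le\frac{|\mathcal R|}{\sqrt{N_*}} . \tag{24}$$
Under (5), therefore, $\sum|w_i|=O_p(1)$ and $s^{-1}\sum w_i\epsilon_i=o_p(1)$.

The hypotheses imply (4) for a sufficiently slowly increasing $\lambda_n$, after enlarging $A$. Multiply (22) by $w_i$, sum, use $\sum w_i=1$, and apply Theorem 2. This proves part (i) of both theorems, because $\operatorname{vech}(\sigma(\xi_i\xi_i'-I)\sigma')$ is a linear function of $\eta_i^{(2)}$ with covariance $\Xi(a)$. Under (E), Theorem 3 shows that (7) implies (5).

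For part (ii), equidistribution and the symmetry of $K$ give
$$NG^{-1}e_1\overset p\to e_1,\qquad Ns^2\overset p\to\int K^2,\qquad\sum w_iu_iu_i'\overset p\to\kappa .$$
Hence $\sum w_ig(X_{i\Delta})=g(x)+\Gamma^g+o_p(h^2)$ for $g=\mu$ and $g=a$. The left side of (8) or (9) thus has the form
$$Z_n^*+\tau_n(v+o_p(1)),$$
where $Z_n^*$ has the stated normal limit. For the drift, $\tau_n^2=N\Delta^3$ and $v=\frac12\mathcal L\mu(x)$. For the diffusion matrix, $\tau_n^2=N\Delta^2$ and $v=\operatorname{vech}b(x)$. Sufficiency follows.

Conversely, suppose that $v\ne0$ and that the stated limit holds. Then $\tau_n\ge0$ is tight. Along any subsequence on which $(Z_n^*,\tau_n)\Rightarrow(Z^*,\tau)$, the variables $v'Z^*+\tau|v|^2$ and $v'Z^*$ have the same law. Since the first is at least the second, $\tau=0$ almost surely. ∎

**Proof of Theorem 6** We first show that
$$N_*^{-1}=O_p(\Delta/h^2). \tag{25}$$
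One of the intervals $[t,t+h^2]$ and $[t-h^2,t]$ lies in $[0,T]$. Let $t'$ be its left endpoint. By (11) and the strong Markov property at the entrance time into $U_1$, we have $\mathbf P(X_t\in U_0,\ X_{t'}\notin U_1)\to0$.

With the corresponding sign, $W_v=(B_{t\pm h^2v}-B_t)/h$, $0\le v\le1$, is a Brownian motion. By (11), $(X_{t\pm h^2v}-X_t)/h=\sigma(X_{t'})W_v+o_p(1)$ uniformly in $v$. Since $h^2/\Delta\to\infty$, a Riemann sum approximation gives
$$\frac\Delta{h^2}N_*\ge\min_{\varsigma\in\sigma(U_1)}\lambda_{\min}\Big(\int_0^1(K^2PP')(\varsigma W_v)\,dv\Big)-o_p(1).$$

Almost surely, no nonzero polynomial of degree at most $p$ vanishes on $W[0,\varepsilon]$, for any $\varepsilon>0$. Indeed, the values of $W$ at distinct positive rational times have a joint density, and the interpolation determinant is a nonzero polynomial in those values. Every $\varsigma\in\sigma(U_1)$ has rank $d$, and $K(0)>0$. The minimum above is therefore almost surely positive, by compactness, and its law does not depend on $n$. This proves (25). The bound on $s$ follows from (24).

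Let $\Theta$ be a $\Delta^{A'}$-net of $U_0$ with $O(\Delta^{-A'd})$ points, and let $\widehat x$ be a point of $\Theta$ nearest to $X_t$. Since $K$ is Lipschitz, moving from $X_t$ to $\widehat x$ changes $G$, $\Omega$, $S$ and $\mathcal R$ by $O_p(n\Delta^{A'}/h)$. Both $n$ and $1/h$ are at most polynomial in $1/\Delta$. By (25), these changes are negligible in all our statistics when $A'$ is large.

Apply (21) to the entries of $K^2PP'-K\int K^2PP'$, with a small fixed $\theta$ and with $y$ a large multiple of $\log(1/\Delta)$. A union bound over $\Theta$ gives, with probability tending to one,
$$N_*\ge cN-C(h^2/\Delta)\log(1/\Delta).$$
Together with (25), this shows that $N/N_*=O_p(\log(1/\Delta))$.

Theorem 2 therefore applies with $q=2$, $\lambda_n=\Delta^{-\gamma}$, $\mathcal A_n=\{X_t\in U_0\}$ and a large enough exponent in (4). Also, (23) with large $r$ and a union bound over $\Theta$ give $s^{-1}\sum w_i\epsilon_i=o_p(1)$.

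The weights reproduce polynomials of degree at most $p$. By (22) and (24), the bias divided by $s$ is
$$O_p\Big((h^{p+1}+\Delta)\sqrt{N\log(1/\Delta)}\Big),$$
which vanishes under (10). In particular, $\widehat a(X_t)-a(X_t)=O_p(s)=o_p(1)$. The matrix $\Xi(a(y))$ is continuous and positive definite on $U_0$, and $\zeta$ is asymptotically independent of $X_t$. The studentized limit follows.

Finally, apply the density bound following (20) from the earlier of the two times $i\Delta$ and $t$. For $d\ge3$ and bounded $T$, it gives
$$\mathbf E[N;X_t\in U_0]\le C+C\sum_{j=1}^n\min\big\{1,\,h^d(j\Delta\wedge1)^{-d/2}\big\}\le Ch^2/\Delta .$$
This proves the last assertion. ∎
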